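# THE COST OF AN UNKNOWN BASELINE HAZARD IN FUNCTIONAL ANOVA MODELS FOR PROPORTIONAL HAZARDS REGRESSION

Claude

*Autonomous unpublished manuscript*

A correctly specified proportional hazards model is considered in which the log relative risk is $p$-smooth and its highest interaction order is $d$. The covariates are time independent, and their joint distribution with the censoring time is known and satisfies the usual boundedness conditions. The cumulative baseline hazard lies in a given closed linear space. The index $k\in\{2,3,\dots,\infty\}$ of this space is the least degree of a nonlinear polynomial that maps some admissible cumulative hazard back into it. Uniformly over sufficiently large parameter balls, the cumulative baseline hazard is estimable at the rate $n^{-1/2}$ if and only if $p\ge d/(2k)$. For an unweighted ANOVA component in $j$ variables that all enter one term of order $d$, the optimal $L_2$ rate is $n^{-p/(2p+j)}+n^{-4p/(4p+d)}$ when the baseline hazard is unrestricted or linear. It is $n^{-p/(2p+j)}$ when the baseline hazard is constant on a given interval. In the latter model, with censoring at a fixed time and $d>4(p+j)$, every method based on partial likelihood loses a power of $n$.

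*Key words and phrases.* Cox model, frailty, minimax rates, partial likelihood, rank methods.

**1. Introduction.** A principal attraction of the proportional hazards model [Cox (1972)] is that the baseline hazard can be left unspecified at little cost. With linear covariate effects, a regular parametric model for the baseline improves on partial likelihood by at most a constant factor [Efron (1977), Oakes (1977)].

Huang, Kooperberg, Stone and Truong (2000), hereafter HKST, let the log relative risk $\alpha$ be a sum of $p$-smooth functions of at most $d$ covariates each. For $p>d/2$ they obtained the $L_2$ rate $n^{-p/(2p+d)}$, both for $\alpha$ and for each of its ANOVA components. They also observed that modeling the baseline hazard and using the full likelihood leads to the same rate. Two questions remain. How far can the rate for a low-order component be improved? Does the best rate depend on what is assumed about the baseline hazard?

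To isolate the role of the baseline, we take the covariates to be time independent and their joint distribution with the censoring time to be known. We show that the best rate does depend on the baseline model, and that the dependence is algebraic. An unknown linear baseline hazard is as costly as an unrestricted one. A baseline hazard that is constant on one given interval and arbitrary elsewhere costs nothing. Between these extremes lies a sequence of sharp smoothness thresholds $d/4,d/6,d/8,\dots$ for root-$n$ estimation.

The following calculation suggests the reason. Variation of the relative risk on a scale too fine to be resolved acts like a frailty. If this frailty has mean $\theta(\mathbf x)$, variance $c\theta(\mathbf x)$ and negligible higher cumulants, then the survival function is approximately
$$\exp\{-\theta(\mathbf x)[\Lambda(t)-c\Lambda^2(t)/2]\},$$
where $\Lambda$ is the cumulative baseline hazard. This is again a proportional hazards model, but the local average of the log relative risk has changed by about $c/(2\theta(\mathbf x))$. Higher cumulants produce other polynomials in $\Lambda$. What matters, therefore, is which polynomials in $\Lambda$ the baseline model can imitate.

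The minimax lower bounds of Qu, Wang and Wang (2016) and Underwood et al. (2025) for Cox models concern the covariate effect as a whole. They are proved with the baseline hazard held fixed and are attained by penalized partial likelihood, so the present effect does not arise there.

Several of our tools come from elsewhere. Aalen and Hjort (2002) showed that frailties built from Lévy processes can preserve proportionality. The exponent $4p/(4p+d)$ is familiar from quadratic functionals and residual variances [Bickel and Ritov (1988), Robins, Li, Tchetgen and van der Vaart (2008)]. From lower bounds for variance estimation we borrow Gaussian moment matching, overlapping bumps and the factorization over clusters of design points; see Wang, Brown, Cai and Levine (2008), Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026).

Our estimates use repeated sample splitting [Newey and Robins (2018)] and the fact that pairs with a common relative risk identify the baseline [Horowitz and Lee (2004)]. They also use higher-order orthogonality [Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018), Bonhomme, Jochmans and Weidner (2024)], which gives root-$n$ rates in nondegenerate parametric likelihoods with slowly estimable nuisance effects. To our knowledge, the classification of baseline models and the resulting rate loss of partial likelihood are new.

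Section 2 states the results, Section 3 gives examples and Section 4 discusses limitations. The lower and upper bounds are proved in Sections 5 and 6. The Appendix treats the weighted decomposition used by HKST.

## 2. Main results.

2.1. *Theoretical set-up.* Let $T$ be a survival time, $C\le1$ a censoring time and $\mathbf X$ a covariate vector in $\mathscr X=[0,1]^L$, with $T$ and $C$ conditionally independent given $\mathbf X$. The data are $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=\min(T,C)$ and $\delta=\operatorname{ind}(T\le C)$. We assume that
$$P(T>t\mid\mathbf X=\mathbf x)=\exp\{-\theta(\mathbf x)\Lambda(t)\},\qquad 0\le t\le1,$$
where $\theta=\exp\alpha$. The identifiability constraint is $\Lambda(1)=1$.

CONDITION 1. *The distribution of $(\mathbf X,C)$ is fixed and known. The density $f$ of $\mathbf X$ is bounded above and below by positive constants, and $G(t\mid\mathbf x)=P(C\ge t\mid\mathbf X=\mathbf x)$ satisfies $\inf_{\mathbf x}G(1\mid\mathbf x)>0$.*

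Let $\mathscr S$ be a nonempty collection of nonempty subsets of $\{1,\dots,L\}$, closed under passage to nonempty subsets, and set $d=\max_{s\in\mathscr S}\#(s)$. We call $s$ *covered* if $s\subset u$ for some $u\in\mathscr S$ with $\#(u)=d$. Every $s\in\mathscr S$ is covered when the model contains all terms of order $d$.

Fix $p>0$. The Hölder norm of order $p$ is the sum of the supremum norms of the derivatives of order less than $p$ and the Hölder seminorms, with exponent $p+1-\lceil p\rceil$, of those of order $\lceil p\rceil-1$. Let $\mathscr A_M$ consist of the functions $\alpha$ that have Hölder norm at most $M$ and are sums of functions of $\mathbf x_s=(x_l)_{l\in s}$, $s\in\mathscr S$.

Let $A_l$ denote integration over $x_l$. The (unweighted) ANOVA components of $\alpha$ are
$$\alpha_s=\prod_{l\in s}(I-A_l)\prod_{l\notin s}A_l\,\alpha .$$
We also consider the slope $\beta=12\int(x_l-\frac12)\alpha(\mathbf x)\,d\mathbf x$ for a fixed $l$ such that $\{l\}$ is covered. When $\alpha$ is linear, $\beta$ is the usual Cox coefficient of $x_l$.

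A *baseline model* is a closed linear subspace $\mathbb V$ of $C[0,1]$ whose members vanish at zero. Let $\mathscr B_M$ consist of the functions $\Lambda\in\mathbb V$ with $\Lambda(1)=1$ whose difference quotients all lie in $[1/M,M]$. We consider only values of $M$ for which $\mathscr B_M$ is nonempty, and assume that such values exist.

DEFINITION. The *index* $k$ of $\mathbb V$ is the least degree, among degrees at least 2, of a polynomial $R$ such that $R\circ\Lambda\in\mathbb V$ for some $\Lambda\in\bigcup_M\mathscr B_M$. If there is no such polynomial, then $k=\infty$.

The unrestricted model has index 2. Further examples are given in Section 3.

Errors are measured in the supremum norm for $\Lambda$ and in the Lebesgue $L_2$ norm $\|\cdot\|$ for $\alpha_s$. A sequence $b_n$ is an *achievable rate* if some estimate has error $O_P(b_n)$ uniformly over $\mathscr A_M\times\mathscr B_M$. It is a *lower rate* if, for some $c>0$,
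$$\liminf_n\ \inf_{\text{estimates}}\ \sup_{\mathscr A_M\times\mathscr B_M}P(\text{error}\ge cb_n)>0 .$$
It is *optimal* if it is both. We write $\lesssim$ for inequality up to a constant that does not depend on $n$ or $(\alpha,\Lambda)$, and $\asymp$ when this holds in both directions. Integrals without limits are Lebesgue integrals over $\mathscr X$.

2.2. *Rates of convergence.* Set $\rho_{n,s}=n^{-p/(2p+\#(s))}$, the usual rate for a single function of $\#(s)$ variables.

THEOREM 1. *Suppose Condition 1 holds and $M$ is sufficiently large.*

(i) *The rate $n^{-1/2}$ is a lower rate for $\beta$, and $\rho_{n,s}$ is a lower rate for $\alpha_s$, $s\in\mathscr S$.*

(ii) *If $k<\infty$ and $2kp<d$, then $n^{-2kp/(2kp+d)}$ is a lower rate for $\Lambda$, for $\beta$ and for $\alpha_s$ whenever $s$ is covered.*

THEOREM 2. *Suppose Condition 1 holds, and set*
$$\rho_n=\max\bigl\{n^{-1/2},\ \min\bigl(n^{-kp/d},\,n^{-4p/(4p+d)}\bigr)\bigr\},$$
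*where $n^{-kp/d}=0$ if $k=\infty$. Then $\rho_n$ is achievable for $\Lambda$ and $\beta$, and $\rho_{n,s}+\rho_n$ is achievable for $\alpha_s$, $s\in\mathscr S$.*

In the corollaries below, Condition 1 holds and $M$ is sufficiently large. The two theorems locate the root-$n$ threshold for every baseline model.

COROLLARY 1. *The rate $n^{-1/2}$ is achievable for $\Lambda$ if and only if $p\ge d/(2k)$. The same is true for $\beta$. If $k=2$ and $p<d/4$, the optimal rate for both is $n^{-4p/(4p+d)}$.*

REMARKS.

1. The proof of Theorem 1(ii) uses only a one-parameter family of baselines. In the unrestricted model these can be taken to be linear hazards, so smoothness of the baseline is of no help.
2. Theorem 1 remains valid in any larger model, for example when the distribution of $(\mathbf X,C)$ is unknown.

2.3. *Functional ANOVA components.* For the two extreme values of the index, the rates for the components are determined for all $p>0$.

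COROLLARY 2. *If $k=2$ and $s$ is covered, the optimal rate for $\alpha_s$ is*
$$n^{-p/(2p+\#(s))}+n^{-4p/(4p+d)},$$
*which has the order of $\rho_{n,s}$ if and only if $d\le4(p+\#(s))$. If $k=\infty$, the optimal rate is $\rho_{n,s}$ for every $s\in\mathscr S$.*

HKST define components by means of an inner product that averages over the risk sets. When $\mathbf X$ is uniform and $C\equiv1$, it equals $\int h_1h_2\psi$, where
$$\psi(\mathbf x)=\int_0^1e^{-v\theta(\mathbf x)}\mu_\theta(v)\,dv,\qquad \mu_\theta(v)=\frac{\int\theta e^{-v\theta}}{\int e^{-v\theta}}.\tag{1}$$
Their decomposition writes $\alpha$ as a constant plus $\sum_{s\in\mathscr S}\alpha_s^\psi$. Here $\alpha_s^\psi$ depends on $\mathbf x_s$ and is $\psi$-orthogonal to the functions of $\mathbf x_r$ for all $r\subsetneq s$. The same obstruction applies to these components.

THEOREM 3. *Suppose $\mathbf X$ is uniform and $C\equiv1$. The components $\alpha_s^\psi$ have Hölder norms that are bounded uniformly over $\mathscr A_M$. Suppose also that $k=2$, $4p<d$, $M$ is sufficiently large and $s$ is covered with $\#(s)<d$. Then $n^{-4p/(4p+d)}$ is a lower rate for $\alpha_s^\psi$. In particular, $\rho_{n,s}$ is not achievable when $d>4(p+\#(s))$.*

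2.4. *Application to partial likelihood estimation.* A *rank estimate* is one that depends only on the covariates, the censoring indicators and the ordering of the observed times. This includes every estimate computed from the partial likelihood, whatever estimation space, penalty or stepwise search is used.

COROLLARY 3. *Suppose $C\equiv1$, $k=\infty$ and $4p<d$. Among rank estimates, $n^{-4p/(4p+d)}$ is a lower rate for $\beta$ and for $\alpha_s$ whenever $s$ is covered. Thus rank estimates miss the optimal rate for $\beta$ by a power of $n$. They do so for such an $\alpha_s$ when $d>4(p+\#(s))$.*

PROOF. The joint distribution of $(\Lambda(Y),\delta,\mathbf X)$ does not depend on $\Lambda$, so neither does the distribution of the error of a rank estimate. Its worst-case performance is therefore the same as in the unrestricted baseline model, to which Theorem 1(ii) applies with index 2. Compare this with Theorem 2. □

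**3. Examples.** The index is easily computed in the following cases.

1. If the baseline hazard is unrestricted, is linear, or is an arbitrary spline of a given positive degree with given knots, then $\mathbb V$ contains $t$ and $t^2$. Hence $k=2$.
2. If the baseline hazard is $a+bt^{j-1}$ for a given integer $j\ge2$, then $\mathbb V$ is spanned by $t$ and $t^j$. For nonlinear $R$, a comparison of degrees shows that $R\circ\Lambda\in\mathbb V$ requires $\Lambda(t)=t$ and $\deg R=j$. Hence $k=j$, and every index occurs.
3. If the baseline hazard is constant on a given interval, then $R\circ\Lambda\in\mathbb V$ forces $R$ to be affine on an interval. Hence $k=\infty$. This covers piecewise exponential models with given knots. It also covers the constant right tail built into the HARE method of Kooperberg, Stone and Truong (1995), when that is treated as an assumption on a fixed interval.

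For a numerical illustration, take $p=1$ and $L=d=12$. The optimal rate for a main effect is $n^{-1/4}$ in Example 1 and $n^{-1/3}$ in Example 3, whereas $n^{-p/(2p+d)}=n^{-1/14}$. With a single covariate and $p=1/8$, the optimal rates for $\beta$ in these two examples are $n^{-1/3}$ and $n^{-1/2}$.

**4. Discussion.** The slow rates arise only when $p<d/4$, and they concern $\Lambda$ and low-order features of $\alpha$. They therefore do not conflict with the results of HKST. They show that the equality of rates with and without a baseline model cannot be extended to optimal estimation of components at all levels of smoothness.

Some questions are not settled here. When $2<k<\infty$, the root-$n$ threshold is sharp, but below it the exponents in Theorems 1(ii) and 2 differ. The components $\alpha^\psi_s$ are nonlinear in $\alpha$, and for them we prove only a lower bound. Finally, the estimates in Theorem 2 use $p$, $M$ and the distribution of $(\mathbf X,C)$. We do not claim that maximum full likelihood attains the same rates.

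**5. Lower bounds.** This section proves Theorem 1. For part (ii) we construct two priors under which single observations have almost the same distribution, and then bound the contribution of observations with nearly equal covariates. Until part (i) is taken up at the end of Section 5.3, assume that $2kp<d$.

5.1. *Construction of the priors.* Choose $\Lambda_1\in\bigcup_M\mathscr B_M$ and a polynomial $R$ of degree $k$ with $R\circ\Lambda_1\in\mathbb V$. Then $R(0)=0$. After subtracting $R(1)v$ we may assume that $R(1)=0$. Write
$$R(v)=\sum_{j=1}^kc_jv^j,\qquad D(y)=\sum_{j=1}^k(j-1)!\,c_jy^{1-j}.$$
Since $c_k\ne0$ and $k\ge2$, the function $D$ is strictly monotone on some interval $[y_0,y_1]\subset[1,2]$. Fix $s\subset u\in\mathscr S$ with $\#(u)=d$, and set
$$\theta_*(\mathbf x)=y_0+(y_1-y_0)\prod_{l\in s}x_l .$$
For a constant $a\ge1$ to be chosen later, set
$$J=an^{2/(2kp+d)},\qquad\varepsilon=J^{-p},\qquad\Lambda_0=\Lambda_1+\varepsilon^kR\circ\Lambda_1 .$$
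Note that $n/J^d\to0$. Fix an integer $K\ge2k$, not depending on $a$, such that $n\varepsilon^{2K}\to0$.

Let $\varphi(\mathbf y)=\prod_l\exp\{-1/(1-y_l^2)\}$ on $(-1,1)^d$, with $\varphi=0$ elsewhere. For $z\in\mathbb Z^d$, set
$$\phi_z(\mathbf x)=\frac{\varphi(J\mathbf x_u-z)}{\sum_{z'}\varphi(J\mathbf x_u-z')}.$$
These functions sum to one, at most $2^d$ of them are nonzero at any point, and all their positive powers are infinitely differentiable. Define
$$\phi_{jz}=(\theta_*\phi_z)^{1/j},\quad1\le j\le2k,\qquad \phi_{0z}=\Bigl(b\theta_*-\sum_{j=1}^{2k}\sum_{z'}\phi_{jz'}^2\Bigr)^{1/2}\phi_z^{1/2},$$
where the constant $b$ is so large that the expression in large parentheses is at least 1. Then
$$\sum_z\phi_{jz}^{\,j}=\theta_*\quad(1\le j\le 2k),\qquad\sum_{j=0}^{2k}\sum_z\phi_{jz}^2=b\theta_* .\tag{2}$$

Set $\Phi(v)=v-b\varepsilon^2v^2/2$, and define $\tau_1,\dots,\tau_{2k}$ by the polynomial identity
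$$\Phi(v)-\Phi\bigl(v+\varepsilon^kR(v)\bigr)=\sum_{j=1}^{2k}\tau_j\frac{(-\varepsilon v)^j}{j!}.\tag{3}$$
The left side is $-\varepsilon^kR+b\varepsilon^{k+2}vR+b\varepsilon^{2k+2}R^2/2$. Hence, with $c_j=0$ for $j>k$,
$$\varepsilon^j\tau_j=(-1)^{j-1}j!\,c_j\varepsilon^k+O(\varepsilon^{k+2}).\tag{4}$$
Since $vR$ has degree $k+1$, the same expression shows that $\tau_j\to0$ for every $j\ne k$, while $|\tau_k|\to k!|c_k|$. Multiplying $R$ by a small constant, which does not affect $\theta_*$ or $b$, therefore makes all the $\tau_j$ as small as desired for large $n$.

Gauss–Hermite quadrature provides a distribution $\nu$ with positive masses at $K+1$ points whose first $K$ cumulants are those of the standard normal distribution. The masses solve a Vandermonde system, so they depend continuously on these cumulants. After the rescaling of $R$ there are thus distributions $\nu_j$, $1\le j\le2k$, on the same points whose first $K$ cumulants agree with those of $\nu$, except that the $j$th is increased by $\tau_j$. Set $\nu_0=\nu$.

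With independent coefficients $\omega_{jz}$, let
$$\xi=\sum_{j=0}^{2k}\sum_z\omega_{jz}\phi_{jz},\qquad\theta=\theta_*+\varepsilon\xi .$$
Under *prior* 0, every $\omega_{jz}$ has distribution $\nu$ and the baseline is $\Lambda_0$. Under *prior* 1, $\omega_{jz}$ has distribution $\nu_j$ and the baseline is $\Lambda_1$. Denote the prior expectations by $E_0$ and $E_1$.

The derivatives of order $i\ge0$ of $\log(\theta/\theta_*)$ are $O(J^{i-p})$, so $\alpha=\log\theta$ has bounded Hölder norm. It depends only on $\mathbf x_u$. Hence both priors are supported on $\mathscr A_M\times\mathscr B_M$ when $M$ and $n$ are large.

5.2. *Distance between the mixtures.*

LEMMA 1. *The following statements hold uniformly in the points of $\mathscr X$ involved.*

(i) *Uniformly over complex $v$ with $|v|\le2$,*
$$E_1e^{-v\theta(\mathbf x)}-E_0e^{-(v+\varepsilon^kR(v))\theta(\mathbf x)}=O(\varepsilon^K).$$

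(ii) *For $j\le k$, $(E_1-E_0)\prod_{i=1}^j\varepsilon\xi(\mathbf x_i)=O(\varepsilon^k)$.*

(iii) *If $F$ has $k+1$ bounded derivatives on $[\frac12,3]$, then*
$$(E_1-E_0)F(\theta)=\varepsilon^k\theta_*\sum_{j=1}^k(-1)^{j-1}c_jF^{(j)}(\theta_*)+O(\varepsilon^{k+1}).$$

PROOF. By (2), under prior 0 the variable $\xi(\mathbf x)$ has variance $b\theta_*(\mathbf x)$, and its other cumulants of order at most $K$ vanish. Under prior 1 the $j$th cumulant is larger by $\tau_j\theta_*(\mathbf x)$ for $j\le2k$, and it is unchanged for $2k<j\le K$. Since $\xi$ is uniformly bounded, its cumulant generating function is analytic and bounded on a fixed disk. By (3), both expectations in (i) therefore equal
$$\exp\bigl\{-\theta_*(\mathbf x)\Phi\bigl(v+\varepsilon^kR(v)\bigr)+O(\varepsilon^{K+1})\bigr\}.$$

For $j\le k$, the joint cumulant of $\varepsilon\xi(\mathbf x_1),\dots,\varepsilon\xi(\mathbf x_j)$ is $O(\varepsilon)$. It differs between the priors by $\varepsilon^j\tau_j\sum_z\prod_i\phi_{jz}(\mathbf x_i)$, which is $O(\varepsilon^k)$ by (4). A moment is the corresponding cumulant plus a sum of products of two or more cumulants, and each such product changes by $O(\varepsilon^{k+1})$. This proves (ii). It also gives
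$$(E_1-E_0)(\varepsilon\xi)^j=\varepsilon^j\tau_j\theta_*+O(\varepsilon^{k+1}),\qquad j\le k.$$
Part (iii) now follows from (4) and Taylor's theorem. □

LEMMA 2. *If $a$ is sufficiently large, then for large $n$ the marginal distributions of the data under the two priors are within $1/4$ in total variation.*

PROOF. The data arise from the pairs $(\mathbf X_i,V_i)$, where $V_i=\Lambda_1(\min(T_i,1))$, by a randomization that does not involve the parameters. It suffices to compare the distributions of these pairs.

Take densities with respect to Lebesgue measure on $[0,1)$ plus a unit mass at 1. Given $\theta(\mathbf X_i)=y$, the density of $V_i$ at $v<1$ is
$$q_0(v,y)=y\bigl(1+\varepsilon^kR'(v)\bigr)e^{-y(v+\varepsilon^kR(v))}\quad\text{or}\quad q_1(v,y)=ye^{-yv},$$
according to the prior. Both densities equal $e^{-y}$ at $v=1$. For $y\in[\frac12,3]$ and large $n$, they are bounded above and below, have bounded derivatives in $y$ of each order, and differ by $O(\varepsilon^k)$.

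Condition on the covariates. Join $i$ and $i'$ if $|X_{il}-X_{i'l}|<2/J$ for all $l\in u$, and call the connected components of this graph clusters. Different clusters involve disjoint sets of coefficients $\omega_{jz}$, so both mixtures factor over the clusters. Their squared Hellinger distance is thus at most the sum of the squared distances for the clusters.

For a cluster of size one, Lemma 1(i) and Cauchy's estimate for derivatives show that the mixture densities differ by $O(\varepsilon^K)$. The contribution is $O(\varepsilon^{2K})$.

For a cluster of size $N\ge2$, first replace $q_0$ by $q_1$ in each factor. Then expand $\prod_iq_1(v_i,\theta(\mathbf X_i))$ to degree $k-1$ in the variables $\varepsilon\xi(\mathbf X_i)$. There are at most $kN^k$ terms, including those in the remainder. By Lemma 1(ii), the mixture densities differ by at most $M_1^N\varepsilon^k$. They are bounded below by $M_2^{-N}$, so the contribution is at most $M_3^N\varepsilon^{2k}$. Here and below, the constants $M_1,M_2,\dots$ do not depend on $a$ or $N$.

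Each cluster contains a spanning tree, and $f$ is bounded. The expected number of clusters of size $N$ is therefore at most
$$\binom nNN^{N-2}(M_4J^{-d})^{N-1}\le ne^N(M_4n/J^d)^{N-1}.$$
Since $n/J^d\to0$, summing over $N$ and averaging over the covariates bounds the squared Hellinger distance by
$$M_5\bigl(n\varepsilon^{2K}+n^2J^{-d}\varepsilon^{2k}\bigr)=o(1)+M_5a^{-(2kp+d)}.\qquad\square$$

5.3. *Proof of Theorem 1.* Let $g$ be a fixed bounded function. Under either prior, $\theta(\mathbf x)$ and $\theta(\mathbf x')$ are independent unless $|x_l-x'_l|<2/J$ for all $l\in u$. Hence
$$\operatorname{var}\int g\alpha=O(\varepsilon^2J^{-d})=o(\varepsilon^{2k}),\tag{5}$$
because $d>2kp$. Lemma 1(iii) with $F=\log$ gives
$$(E_1-E_0)\int g\alpha=\varepsilon^k\int g\,D(\theta_*)+O(\varepsilon^{k+1}).\tag{6}$$

For $\alpha_s$, let $g$ be the $s$-component of $D(\theta_*)$. The alternating sum of $D(\theta_*)$ over the vertices of $[0,1]^s$ is $D(y_1)-D(y_0)\ne0$, while this sum vanishes for each lower-order component. Since $g$ is continuous, it follows that $\|g\|>0$. Moreover, $\int g\alpha=\int g\alpha_s$ and $\int gD(\theta_*)=\|g\|^2$.

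For $\beta$, take $s=\{l\}$ and $g=12(x_l-\frac12)$. Then $\int gD(\theta_*)\neq0$, because $D(\theta_*)$ is strictly monotone in $x_l$. For $\Lambda$, note that $\|\Lambda_0-\Lambda_1\|_\infty\asymp\varepsilon^k$.

In each case, a bounded linear functional of the target concentrates under the two priors within $o_P(\varepsilon^k)$ of two values whose distance is of order $\varepsilon^k$. Suppose an estimate had error less than a sufficiently small multiple of $\varepsilon^k$ with probability at least $3/4$ throughout the class. It would yield a test between the priors whose error probabilities sum to at most $1/2+o(1)$, contrary to Lemma 2. Since $\varepsilon^k\asymp n^{-2kp/(2kp+d)}$, part (ii) follows.

Part (i) is standard. With $\Lambda$ fixed, the form of $q_1$ shows that the Kullback–Leibler divergence for one observation is $O(\|\alpha-\alpha'\|^2)$. For $\beta$, compare $\alpha=0$ with $\alpha=n^{-1/2}x_l$. For $\alpha_s$, let $\chi\ne0$ be smooth, supported in $(0,1)$ and of integral zero. Take an integer $J\asymp n^{1/(2p+\#(s))}$ and a small $c>0$, and consider
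$$\alpha=cJ^{-p}\sum_z\sigma_z\prod_{l\in s}\chi(Jx_l-z_l),\qquad\sigma_z\in\{0,1\}.$$
Here $\alpha_s=\alpha$. The Varshamov–Gilbert bound and Fano's inequality apply as in Section 2.6 of Tsybakov (2009). □

**6. Upper bounds.** This section proves Theorem 2. The sample is split into a fixed number of parts, each of size $\asymp n$. Every step uses a new part and is analyzed conditionally on the earlier ones. All $O_P$ bounds are uniform over the parameter class, and minimizers may be replaced by measurable minimizers to within $1/n$.

6.1. *Preliminary lemmas.* For a function $W$ of one observation, let $E_nW$ be the average of $W/f(\mathbf X)$ over the current part. Its mean is $\int E(W\mid\mathbf X=\mathbf x)\,d\mathbf x$. Set $Z(t)=\operatorname{ind}(Y\ge t)/G(t\mid\mathbf X)$, which is bounded and has conditional mean $e^{-\theta(\mathbf X)\Lambda(t)}$.

LEMMA 3. *For every square-integrable function $h$,*
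$$E\sup_t\Bigl|E_n[Z(t)h(\mathbf X)]-\int he^{-\theta\Lambda(t)}\Bigr|\lesssim n^{-1/2}\|h\| .$$

PROOF. We may assume that $h\ge0$. The process $Z$ is the difference of the bounded nondecreasing processes $1/G(t\mid\mathbf X)$ and $\operatorname{ind}(Y<t)/G(t\mid\mathbf X)$. After multiplication by $h/f$, each gives a class with nested subgraphs, hence a VC class, whose envelope is a multiple of $h$. For such a class, the expected supremum of the empirical process is at most a constant times the $L_2$ norm of the envelope [van der Vaart and Wellner (1996), Theorems 2.6.7 and 2.14.1]. □

Let $S_l$ be the orthogonal projection, in the variable $x_l$, onto the piecewise polynomials of degree $\lceil p\rceil$ on $J$ equal intervals. Set
$$\Pi_{J,s}=\prod_{l\in s}(S_l-A_l)\prod_{l\notin s}A_l,\qquad\Pi_J=\sum_{s\in\mathscr S\cup\{\varnothing\}}\Pi_{J,s}.$$
These are orthogonal projections, and they are bounded in the supremum norm uniformly in $J$. Since $\Pi_{J,s}\alpha=S_1\cdots S_L\alpha_s$, local Taylor approximation gives
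$$\|\Pi_{J,s}\alpha-\alpha_s\|_\infty+\|\Pi_J\alpha-\alpha\|_\infty\lesssim J^{-p}.\tag{7}$$

The kernel $\mathcal K_J$ of $\Pi_J$ satisfies $|\mathcal K_J|\lesssim J^d$ and $\int\mathcal K_J^2(\mathbf x,\cdot)=\mathcal K_J(\mathbf x,\mathbf x)$. For bounded $W$, define $\widehat\Pi_JW(\mathbf x)=E_n[\mathcal K_J(\mathbf x,\mathbf X)W]$, and define $\widehat\Pi_{J,s}W$ likewise. Then $\widehat\Pi_JW$ has mean $\Pi_JE(W\mid\mathbf X=\cdot)$, and
$$\operatorname{var}\widehat\Pi_JW(\mathbf x)\lesssim J^d/n,\qquad\operatorname{var}\int h\,\widehat\Pi_JW\lesssim\|h\|^2/n.\tag{8}$$
If $J^d\log n\le n$, its largest deviation from its mean is $O_P((J^d\log n/n)^{1/2})$. This follows from Bernstein's inequality at a fixed number of interpolation nodes in each of the $J^L$ cubes.

LEMMA 4. *Set $\eta_n=(\log n/n)^{p/(2p+d)}$. There is an estimate $\hat\alpha$ with $|\hat\alpha|\le M$ and $\|\hat\alpha-\alpha\|_\infty=O_P(\eta_n)$.*

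PROOF. A histogram estimate of $E(Z(1)\mid\mathbf X=\cdot)=e^{-\theta}$ on cubes of side $\asymp n^{-1/(2L)}$ has uniform error $O_P(n^{-c})$ for some $c>0$. Truncating and transforming it gives an initial $\hat\alpha$ with the same rate.

Given $\hat\alpha$, set $\hat\theta=\exp\hat\alpha$ and
$$W=\hat\alpha(\mathbf X)+\frac{1-Z(1)e^{\hat\theta(\mathbf X)}}{\hat\theta(\mathbf X)} .$$
The conditional mean of $W$ is $\alpha+O(\|\hat\alpha-\alpha\|_\infty^2)$. Take $J\asymp\eta_n^{-1/p}$ and truncate $\widehat\Pi_JW$ to $[-M,M]$. The result has uniform error $O_P(\|\hat\alpha-\alpha\|^2_\infty+\eta_n)$. A fixed number of repetitions completes the proof. □

From now on we condition on $\hat\alpha$ and assume, as we may, that $\|\hat\alpha-\alpha\|_\infty\lesssim\eta_n$. Call a pair $(t,w)$ *admissible* if $1/(2M)\le w\le1$ and $|w-\Lambda(t)|\lesssim\eta_n$. In particular, $(1,1)$ is admissible. For such a pair, set
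$$W=1-Z(t)e^{w\hat\theta(\mathbf X)},\qquad U=E(W\mid\mathbf X=\cdot)=1-e^{w\hat\theta-\Lambda(t)\theta},$$
$$\widehat U=w\hat\theta\Bigl\{\widehat\Pi_J\Bigl[\hat\alpha(\mathbf X)+\frac W{w\hat\theta(\mathbf X)}\Bigr]-\hat\alpha\Bigr\},\qquad\overline U=E\widehat U .$$

LEMMA 5. *For an admissible pair and every $J$,*
$$\|\overline U-U\|_\infty\lesssim J^{-p}+\eta_n^2,\qquad\sup_{\mathbf x}E\widehat U^2(\mathbf x)\lesssim1+\frac{J^d}n,\qquad\operatorname{var}\int h\widehat U\lesssim\frac{\|h\|^2}n .$$

PROOF. We have $\overline U-U=w\hat\theta\,(\Pi_J-I)[\hat\alpha+U/(w\hat\theta)]$. The function in brackets is $\alpha+\log(\Lambda(t)/w)+O(\eta_n^2)$, and $\Pi_J$ reproduces constants. Now apply (7) and (8). □

The index enters the upper bounds only through the next lemma. For an integer $q$ with $2\le q\le k$, let $\mathbb Q$ be the space of polynomials on $[0,1]$ that have degree less than $q$ and vanish at zero. Set $\mathbb V_0=\{g\in\mathbb V:g(1)=0\}$.

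LEMMA 6. *Uniformly over $g\in\mathbb V_0$, $Q\in\mathbb Q$ and $\Gamma\in\mathscr B_M$,*
$$\|g\|_\infty\lesssim\|g-Q\circ\Gamma\|_\infty .$$

PROOF. If $Q\circ\Gamma\in\mathbb V_0$, then $Q$ has degree at most one by the definition of $k$. Since $Q(0)=Q(1)=0$, it follows that $Q=0$. The distance from $Q\circ\Gamma$ to the closed space $\mathbb V_0$ is thus positive and continuous on $\{\|Q\|_\infty=1\}\times\mathscr B_M$. This set is compact by the Arzelà–Ascoli theorem. Hence $\|Q\|_\infty\lesssim\|g-Q\circ\Gamma\|_\infty$, and the triangle inequality gives the result. □

6.2. *Estimation of the baseline.*

LEMMA 7. *For every integer $q$ with $2\le q\le k$, there is an estimate $\widehat\Lambda\in\mathscr B_M$ with error $O_P(\rho)$, where $\rho=n^{-1/2}+n^{-qp/d}$.*

PROOF. Use the pair $(1,1)$ and $J\asymp n^{1/d}$, and set $\bar\theta=\hat\theta+\overline U$. Since $U=\theta-\hat\theta+O(\eta_n^2)$, Lemma 5 gives
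$$\|\overline U\|_\infty\lesssim\eta_n,\qquad\|\bar\theta-\theta\|_\infty\lesssim n^{-p/d}+\eta_n^2 .$$
Now $\eta_n^2\lesssim n^{-p/d}$ if $p<d/2$, and $\eta_n^2\lesssim n^{-1/4}$ otherwise. Thus $\|\bar\theta-\theta\|_\infty^q\lesssim\rho$. Consequently, uniformly in $w\in[0,1]$,
$$m(w):=\int e^{w(\bar\theta-\theta)}=1+Q_0(w)+O(\rho),\tag{9}$$
where $Q_0\in\mathbb Q$ and $\|Q_0\|_\infty\le1/\log n$ for large $n$.

Although $\bar\theta$ is unknown, the function $F(t,w)=\int e^{w\bar\theta-\Lambda(t)\theta}$ can be estimated accurately. Choose $K$ with $\eta_n^K\lesssim n^{-1/2}$. Let $\widehat U_1,\dots,\widehat U_{K-1}$ be independent copies of $\widehat U$, and set $B_0=1$, $B_j=\widehat U_1\cdots\widehat U_j$ and
$$\widehat F(t,w)=\sum_{j=0}^{K-1}\frac{w^j}{j!}E_n\bigl[Z(t)e^{w\hat\theta(\mathbf X)}B_j(\mathbf X)\bigr].$$
By Lemma 5 and independence, $E\|B_j\|^2\lesssim1$. The same lemma and the identity $B_j-\overline U^j=\sum_{i=1}^jB_{i-1}(\widehat U_i-\overline U)\overline U^{j-i}$ give
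$$E\Bigl|\int h(B_j-\overline U^j)\Bigr|\lesssim n^{-1/2}\|h\|_\infty .\tag{10}$$

Expand $e^{w\hat\theta}$ in a power series and apply Lemma 3 to each term, conditionally on $B_j$. Then expand $e^{w\hat\theta-\Lambda(t)\theta}$ in powers of $w$ and $\Lambda(t)$ and apply (10) to each term. The bounds are summable because $\theta$ and $\hat\theta$ are bounded. Uniformly on $[0,1]^2$, we obtain
$$\widehat F(t,w)=\sum_{j=0}^{K-1}\frac{w^j}{j!}\int e^{w\hat\theta-\Lambda(t)\theta}\,\overline U^j+O_P(n^{-1/2})=F(t,w)+O_P(n^{-1/2}).$$

Let $(\widehat\Lambda,\widehat Q)$ minimize
$$\sup_t\bigl|\widehat F(t,\Gamma(t))-1-Q(\Gamma(t))\bigr|$$
over $\Gamma\in\mathscr B_M$ and $Q\in\mathbb Q$ with $\|Q\|_\infty\le1/\log n$. Since $F(t,\Lambda(t))=m(\Lambda(t))$, the minimum is $O_P(\rho)$ by (9). Using (9) again, we find that, uniformly in $t$,
$$F(t,\widehat\Lambda(t))-m(\widehat\Lambda(t))=(\widehat Q-Q_0)(\widehat\Lambda(t))+O_P(\rho).\tag{11}$$

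Set $g=\widehat\Lambda-\Lambda\in\mathbb V_0$. By the mean value theorem, the left side of (11) is $c(t)g(t)$, where $c(t)=\int\theta e^{\widehat\Lambda(t)\bar\theta-v\theta}$ for some $v$ between $\Lambda(t)$ and $\widehat\Lambda(t)$. Since $c(t)$ is bounded below, (11) gives $\|g\|_\infty=o_P(1)$. Hence $c(t)=c_0+o_P(1)$ uniformly in $t$, where $c_0=\int\theta$. Therefore
$$\|c_0g-(\widehat Q-Q_0)\circ\widehat\Lambda\|_\infty\le o_P(1)\|g\|_\infty+O_P(\rho).$$
Lemma 6 now yields $\|g\|_\infty=O_P(\rho)$. □

LEMMA 8. *If $4p<d$, there is an estimate $\widehat\Lambda\in\mathscr B_M$ with error $O_P(\rho)$, where $\rho=n^{-4p/(4p+d)}$.*

PROOF. Here $n^{-1/2}+\eta_n^4\lesssim\rho\lesssim\eta_n$. In this proof, set $m(w)=\int e^{w(\hat\theta-\theta)}$. On $[0,2]$ this function is within $O(\eta_n^3)$ of a quadratic and within $O(\eta_n^4)$ of a cubic. We begin with two observations.

First, any estimate $\hat m$ with uniform error $O_P(e_n)$, where $e_n\ge n^{-1/2}$, yields an estimate of $\Lambda$ with the same rate. To see this, minimize
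$$\sup_t\bigl|E_n[Z(t)e^{\Gamma(t)\hat\theta(\mathbf X)}]-\hat m(\Gamma(t))\bigr|$$
over $\Gamma\in\mathscr B_M$. By Lemma 3 and a power series expansion, the quantity inside the absolute value is uniformly within $O_P(e_n)$ of $\int e^{\Gamma(t)\hat\theta}(e^{-\Lambda(t)\theta}-e^{-\Gamma(t)\theta})$. The absolute value of this integral is $\asymp|\Gamma(t)-\Lambda(t)|$.

Second, let $(t,w)$ and $(t',w')$ be admissible, with primes marking the quantities for the second pair. Take $J\asymp n^{2/(4p+d)}$ and use three parts of the sample to form
$$E_n[W\widehat U'(\mathbf X)+W'\widehat U(\mathbf X)]-\int\widehat U\widehat U' .$$
The mean of this statistic is
$$\int UU'-\int(U-\overline U)(U'-\overline U')=\int UU'+O(J^{-2p}+\eta_n^4).$$
By successive conditioning and Lemma 5, its variance is $O(n^{-1}+J^d/n^2)=O(\rho^2)$. It thus estimates $\int UU'$ with error $O_P(\rho)$.

For the pair $(1,1)$ we have $\int U=1-m(1)$ and $\int U^2=1-2m(1)+m(2)$. Using $E_nW$ and the second observation, we can therefore estimate $m(1)$ and $m(2)$ with error $O_P(\rho)$. Also, $m(0)=1$. Quadratic interpolation and the first observation give a preliminary estimate $\widetilde\Lambda\in\mathscr B_M$ with error $O_P(\rho+\eta_n^3)$.

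Now take $t'=\frac12$ and $w'=\widetilde\Lambda(\frac12)$, which lies in $[1/(2M),1-1/(2M)]$. This pair is admissible, and $U'=1-e^{w'(\hat\theta-\theta)}+O_P(\rho+\eta_n^3)$. Since $\|U\|_\infty\lesssim\eta_n$,
$$\int UU'=1-m(1)-m(w')+m(1+w')+O_P(\rho).$$
Hence the four quantities $m(0)$, $m(1)$, $m(2)$ and $m(1+w')-m(w')$ can be estimated with error $O_P(\rho)$.

On cubic polynomials these four linear functionals have a uniformly bounded inverse. Indeed, the first three vanish only on multiples of $v(v-1)(v-2)$, and on this polynomial the fourth equals $-3w'(1-w')$. Thus $m$ can be estimated uniformly with error $O_P(\rho+\eta_n^4)=O_P(\rho)$. The first observation completes the proof. □

6.3. *Proof of Theorem 2.* Apply Lemma 7 with $q=k$, or with any $q\ge\max(2,d/(2p))$ if $k=\infty$. Use Lemma 8 instead when it gives a better rate. This provides $\widehat\Lambda\in\mathscr B_M$ with error $O_P(\rho_n)$.

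Choose $K$ with $\eta_n^K\lesssim n^{-1/2}$. The numbers $w_j=\widehat\Lambda(j/K)$, $1\le j\le K$, are at least $1/(MK)$ apart. For $y\in[e^{-M},e^M]$, choose $\gamma_j(y)$ so that $\sum_j\gamma_j(y)e^{-w_j\vartheta}$ and $\log\vartheta$ have the same derivatives of orders $0,\dots,K-1$ at $\vartheta=y$. This is a Vandermonde system, and its solution is uniformly bounded. The variable
$$W=\sum_{j=1}^K\gamma_j(\hat\theta(\mathbf X))Z(j/K)$$
is therefore bounded. Its conditional mean is
$$\alpha+O\bigl(\eta_n^K+\|\widehat\Lambda-\Lambda\|_\infty\bigr)=\alpha+O_P(\rho_n),$$
uniformly on $\mathscr X$.

It follows that $12E_n[(X_l-\frac12)W]$ estimates $\beta$ with error $O_P(\rho_n)$. By (7), the estimate $\widehat\Pi_{J,s}W$ of $\alpha_s$ has conditional bias $O_P(J^{-p}+\rho_n)$. Its integrated variance is $O(J^{\#(s)}/n)$, because $\Pi_{J,s}$ has rank $O(J^{\#(s)})$. Taking $J\asymp n^{1/(2p+\#(s))}$ finishes the proof. □

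## APPENDIX

The two assertions of Theorem 3 are proved in turn.

**A.1. Smoothness of the weighted components.** By (1), $\psi$ is bounded below and has bounded Hölder norm. Let $h$ have bounded Hölder norm. Let $F$ be its $\psi$-projection onto the sums of square-integrable functions of $\mathbf x_r$, where $r$ ranges over a collection closed under taking subsets. Write $F=\sum_rF_r$ for the unweighted decomposition.

We show by induction on $\#(v)$ that, for every $v\subset\{1,\dots,L\}$, the $L_2$-valued map $\mathbf x_v\mapsto F(\mathbf x_v,\cdot)$ has bounded Hölder norm. For $v=\varnothing$ this says only that $\|F\|$ is bounded. The property is preserved by the operators $A_l$. If $r\not\supset v$, then $F_r$ depends on $\mathbf x_v$ only through $\mathbf x_{r\cap v}$, so it has the property for $v$ by the induction hypothesis.

It remains to treat $F'=\sum_{r\supset v}F_r$. Let $\Pi$ be the unweighted projection onto the sums of functions of $\mathbf x_{r\setminus v}$, for $r\supset v$ in the collection. The normal equations may be tested against such functions multiplied by arbitrary functions of $\mathbf x_v$. Hence, for almost every fixed $\mathbf x_v$,
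$$F'=(\Pi\psi\Pi)^{-1}\Pi\psi\Bigl(h-\sum_{r\not\supset v}F_r\Bigr).$$
The operator $\Pi\psi\Pi$ is uniformly positive on the range of $\Pi$ and has bounded Hölder norm as a function of $\mathbf x_v$. Its inverse therefore also has bounded Hölder norm, which completes the induction. Taking $v=\{1,\dots,L\}$ shows that $F$ has bounded Hölder norm.

If $s$ is maximal in $\mathscr S$, then $\alpha_s^\psi$ is $\alpha_s$ minus its $\psi$-projection onto the sums of functions of $\mathbf x_r$, $r\subsetneq s$. It therefore has bounded Hölder norm. Subtract it from $\alpha$, remove $s$ from $\mathscr S$ and repeat with the same weight $\psi$. □

**A.2. Lower bound for the weighted components.** Use the priors of Section 5 with $k=2$, so that $R(v)=c_2(v^2-v)$. Set
$$\Omega(y)=\int_0^1e^{-vy}\mu_{\theta_*}(v)\,dv,\qquad\psi_*=\Omega(\theta_*).$$
The weight $\psi_*$ depends only on $\mathbf x_s$, and $\|\psi-\psi_*\|_\infty=O(\varepsilon)$. Under either prior $\xi$ has mean $O(\varepsilon)$, and $\int g\xi$ has variance $O(J^{-d})=O(\varepsilon^2)$ for bounded $g$. Taylor expansion in (1) thus gives $\int_0^1|\mu_\theta-\mu_{\theta_*}|=O_P(\varepsilon^2)$. Hence, uniformly on $\mathscr X$,
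$$\psi=\Omega(\theta)+O_P(\varepsilon^2)=\psi_*+\varepsilon\Omega'(\theta_*)\xi+O_P(\varepsilon^2).\tag{12}$$

Let $\sum_{r\subset u}h_r$ be the $\psi$-decomposition of $\alpha$, so that $h_s=\alpha_s^\psi$. Let $\sum_{r\subset u}h_r^*$ be the $\psi_*$-decomposition of $\log\theta_*$, in which $h_r^*=0$ unless $r\subset s$. By Lemma 3.1 of Stone (1994), the norm of each component in such a decomposition is at most a constant times the norm of the sum. The constant depends only on the upper and lower bounds for the weight and on the number of components.

Let $e_r$ be the $\psi_*$-projection of $h_r$ onto the sums of functions of $\mathbf x_{r'}$, $r'\subsetneq r$. Then $\int e_r^2\psi_*=\int e_rh_r(\psi_*-\psi)$, so $\|e_r\|=O(\varepsilon)$. Consequently, $\sum_r(h_r-e_r-h^*_r)$ is the $\psi_*$-decomposition of a function of norm $O(\varepsilon)$, and
$$\|h_r-h_r^*\|=O(\varepsilon),\qquad r\subset u.\tag{13}$$

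Set $D_1(y)=1/y-1-2\Omega'(y)/\Omega(y)$. This function is strictly decreasing, because the Laplace transform $\Omega$ is log-convex. Let $g$ be the $s$-component of $D_1(\theta_*)$ relative to $\psi_*$. It is bounded by Section A.1. It is nonzero, because the vertex argument of Section 5.3 shows that $D_1(\theta_*)$ is not a sum of functions of proper subsets of the variables in $s$.

If $r\supsetneq s$, then $\int gh_r\psi=0$ and $h_r^*=0$. If $r\not\supset s$, then $g$ is $\psi_*$-orthogonal to every function of $\mathbf x_r$. Therefore
$$\int g\log(\theta/\theta_*)\,\psi=\int g(h_s-h_s^*)\psi_*+{\sum_r}'\int g(h_r-h_r^*)(\psi-\psi_*),$$
where $\sum'$ runs over the sets $r\subset u$ that do not properly contain $s$.

Since $s\ne u$, each such $r$ omits some $l\in u$. The field $\xi$ has range of dependence $2/J$ in $x_l$, so (12) gives
$$\|A_l[g(\psi-\psi_*)]\|=O_P(\varepsilon^2+\varepsilon J^{-1/2}).$$
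By (13) and the Cauchy–Schwarz inequality, $\sum'$ is $o_P(\varepsilon^2)$. Using (12) once more, we obtain
$$\int g(\alpha_s^\psi-h_s^*)\psi_*=\int g\log(\theta/\theta_*)\,\Omega(\theta)+o_P(\varepsilon^2).$$

As in (5), the integral on the right has prior variance $o(\varepsilon^4)$. Apply Lemma 1(iii) at each $\mathbf x$ with $F(y)=\log(y/\theta_*(\mathbf x))\Omega(y)$. It shows that the two prior means of this integral differ by
$$c_2\varepsilon^2\int gD_1(\theta_*)\psi_*+O(\varepsilon^3)=c_2\varepsilon^2\int g^2\psi_*+O(\varepsilon^3).$$
The priors thus separate a fixed bounded linear functional of $\alpha_s^\psi$ by an amount of order $\varepsilon^2\asymp n^{-4p/(4p+d)}$. The testing argument of Section 5.3 completes the proof. □
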